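# OPTIMAL CONTROL OF DIRECTIONALLY LIPSCHITZIAN DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive necessary conditions for a fixed-time Mayer problem with a locally Lipschitz cost, a closed endpoint constraint, and a state constraint. The dynamics are given by a measurable differential inclusion with closed graph in the state. The velocity sets may be unbounded, nonconvex or empty, and may depend discontinuously on the state. The usual pseudo-Lipschitz and tempered growth estimates are required only for displacements in an open convex cone of directions pointing into the state constraint. For closed state constraints, it suffices that one cone of horizon normals be pointed along the optimal arc. We obtain an adjoint function of bounded variation satisfying the transversality inclusion and the partially convexified Euler-Lagrange inclusion, with the polar of the cone of directions in the role of the state constraint normal cone. The maximum condition holds at velocities where the directional estimate is valid locally, and at all velocities if the velocity set is convex. The main theorem of Loewen and Rockafellar and the stratified theorem of Clarke follow as special cases. An example without state constraints shows that the adjoint function can be forced to be singular continuous, and that pointedness cannot be omitted.

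**Key words.** Optimal control, discontinuous differential inclusion, Euler-Lagrange inclusion, horizon normal, nonsmooth analysis

**AMS subject classifications.** 49K21, 49J52

The subject of this paper is the following problem, posed over arcs (absolutely continuous functions) $x\colon[a,b]\to\mathbb R^n$:

$$(P)\qquad\left[\begin{array}{l}\text{minimize }\ell(x(a),x(b))\\ \text{subject to }\dot x(t)\in F(t,x(t))\ \text{ a.e. }t\in[a,b],\\ \qquad (x(a),x(b))\in S,\\ \qquad x(t)\in X(t)\ \ \forall t\in[a,b].\end{array}\right.$$

Loewen and Rockafellar [15, Thm. 4.3] proved necessary conditions for a solution $\bar x$ under three main assumptions. The values of $F$ are convex, $F$ is sub-Lipschitzian in the state, and a cone $\overline N_X(t,\bar x(t))$ of normals to the state constraint is pointed. Convexity was later removed from the Euler-Lagrange part of the theory, through the work of Mordukhovich [16], Ioffe [12], and Vinter and Zheng [22]. Clarke [6] reduced the continuity assumption to a pseudo-Lipschitz estimate on a ball of velocities, together with a tempered growth condition. Bettiol, Boccia and Vinter [3] added state constraints to his theorem. Ioffe [13] extended the maximum condition to velocities at which the estimate holds only pointwise in time; see also [4].

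In all these results $F(t,\cdot)$ is pseudo-Lipschitzian at $(\bar x(t),\dot{\bar x}(t))$, so its graph has no nonzero normal of the form $(u,0)$ there. This excludes velocity sets that jump across an interface, sets that open up like a square root, and mixed constraints that impose an implicit constraint on the state.

We allow such normals. Our main result, Theorem 4.1, asks that velocities available at $x$ be approximately available at $x+z$ only when $z$ lies in a suitable cone with nonempty interior. Nothing is assumed in the opposite directions, where $F$ may jump or become empty. Corollary 4.2 gives the dual form of this hypothesis: add the horizontal normals to the graph of $F$ to the generators of $\overline N_X$, and require the resulting cone to be pointed. This one condition replaces all three assumptions above. The Euler-Lagrange, transversality and jump conditions of [15] persist with the enlarged cone. The maximum condition persists in full for convex velocity sets, and at the regular velocities of Definition 1.2 otherwise. We assert the Hamiltonian inclusion only at times when $F(t,\cdot)$ is convex-valued, continuous, and has a Lipschitzian truncation. That is enough to recover all of [15, Thm. 4.3].

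Adjoint measures that are not caused by an explicit state constraint are known for special classes of problems. Rockafellar [17] treated fully convex problems. Dubovitskii and Milyutin developed a theory of nonregular mixed constraints, for which see Dmitruk and Osmolovskii [9]. Aseev [1, 2] studied differential inclusions with a running cost containing the characteristic function of an open set. These are the closest antecedents of our theorem, and each relies on a particular structure in the data. We know of no earlier result of this type for a general multifunction with closed graph.

The proof uses several established devices. Replacing a constraint by an inner cone goes back to [10], and our hypothesis is modelled on Rockafellar's directionally Lipschitzian functions [18]. Distance penalties, Ekeland's principle and quadratic decoupling are familiar from [6, 12, 22]. Two further ingredients let them work without continuity. The first is a penalty integrand that inherits the one-sided estimate and has a definite slope at every inadmissible velocity. The second is a small translation of arcs into the cone of good directions, which repairs the error caused by decoupling.

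Section 1 states the hypotheses. Section 2 constructs the penalty, and Section 3 uses it to find approximate multipliers. Section 4 contains the main theorem. Section 5 gives comparisons and examples.

## 1. Hypotheses and Preliminary Results

We write $\mathbb B$ for the *closed* unit ball and $C^\circ$ for the polar of a cone $C$. The symbols $N_\Gamma$ and $\partial f$ denote limiting normals and subgradients, and $\bar\partial f$ denotes Clarke's subgradients. For an arc $x$, put

$$\|x\|=|x(a)|+\int_a^b|\dot x|\,dt,\qquad \tau x=(x(a),x(b)).$$

Functions $p$ of bounded variation are taken right continuous on $(a,b)$, and $dp$ may have atoms at $a$ and $b$. A vector measure $\mu$ is *$K(t)$-valued* if $(d\mu/d|\mu|)(t)\in K(t)$ for $|\mu|$-almost every $t$. Measurability on $[a,b]\times\mathbb R^m$ refers to the product of the Lebesgue and Borel fields.

*Standard Tools.* We use the measurable projection and selection theorems [5, Chap. III]. We use Ekeland's principle [11] in the following form. Let $f$ be finite, lower semicontinuous and bounded below on a complete metric space. Given $z_0$ and $\sigma>0$, there is a point $z$ that minimizes $f+\sigma d(\cdot,z)$ and satisfies $f(z)+\sigma d(z,z_0)\le f(z_0)$.

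We also use these rules from [20, Chaps. 6, 8, 10], for locally Lipschitz functions and closed sets.

- At a local minimizer of $f$ on $\Gamma$, one has $0\in\partial f+N_\Gamma$.
- One has $\partial(f+g)\subseteq\partial f+\partial g$ and $\partial(f^+)\subseteq[0,1]\,\partial f$.
- Each subgradient of the distance function $d_S$ at $\xi$ lies in $N_S(\xi')$ for some point $\xi'\in S$ nearest to $\xi$. It has length one if $\xi\notin S$.
- One has $N_{\Gamma\cap\Gamma'}\subseteq N_\Gamma+N_{\Gamma'}$ at any point where $N_\Gamma\cap(-N_{\Gamma'})=\{0\}$.

*Hypotheses.* Fix an arc $\bar x$ admissible for $(P)$, and assume:

**(H1)** The function $\ell$ is Lipschitz near $\tau\bar x$, and $S$ is closed.

**(H2)** The sets $G(t):=\operatorname{gph}F(t,\cdot)$ are closed, and $G$ has measurable graph.

**(H3)** There are $\varepsilon_0>0$ and an open-valued multifunction $W$ with measurable graph such that $\ell(\tau x)\ge\ell(\tau\bar x)$ for every admissible $x$ with $\|x-\bar x\|\le\varepsilon_0$ and $\dot x(t)\in W(t)$ a.e.

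The choice $W(t)\equiv\mathbb R^n$ describes a $W^{1,1}$ local minimizer. By (H2),

$$\operatorname{dist}(v,F(t,x))=\sup_{j\ge1}\ \inf_{(y,w)\in G(t)}\{|v-w|+j|x-y|\}.$$

This function, possibly infinite, is therefore measurable, and it is lower semicontinuous in $(x,v)$.

*Directions.* A *direction field* is a relatively open set $D\subseteq[a,b]\times\mathbb R^n$ whose sections $D(t)$ are nonempty, convex, and invariant under multiplication by positive scalars. The case $D(t)=\mathbb R^n$ is allowed. Let $\mathcal C(t)$ be the family of convex cones generated by finitely many vectors of $D(t)$.

**1.1. DEFINITION.** Problem $(P)$ is *sub-Lipschitzian along $D$* if the following holds for every $t_0\in[a,b]$ and $C\in\mathcal C(t_0)$. There are a relatively open interval $I\ni t_0$, constants $\varepsilon>0$ and $\theta>1$, and positive functions $r,k\in L^1(I)$ such that

(a) $\bar x(t)+(C\cap\varepsilon\mathbb B)\subseteq X(t)$ for every $t\in I$,

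and such that, for almost every $t\in I$, one has $\dot{\bar x}(t)+\theta r(t)\mathbb B\subseteq W(t)$ and

(b) $F(t,\bar x(t)+z)\cap(\dot{\bar x}(t)+r(t)\mathbb B)\neq\emptyset$,

(c) $F(t,x)\cap(\dot{\bar x}(t)+\theta r(t)\mathbb B)\subseteq F(t,x+z)+k(t)|z|\mathbb B$

for all $z\in C\cap\varepsilon\mathbb B$ and $x\in\bar x(t)+\varepsilon\mathbb B$.

Condition (b) is tempered growth along $C$. If $k/r$ is bounded, it follows from (c) after reducing $\varepsilon$.

**1.2. DEFINITION.** A velocity $v\in F(t,\bar x(t))\cap W(t)$ is *$C$-regular at $t$* if, for some $N\ge1$,

$$F(t,x)\cap(v+N^{-1}\mathbb B)\subseteq F(t,x+z)+N|z|\mathbb B$$

for all $x\in\bar x(t)+N^{-1}\mathbb B$ and $z\in C\cap N^{-1}\mathbb B$. It is *$D$-regular at $t$* if it is $C$-regular for every $C\in\mathcal C(t)$. No uniformity in $t$ is required.

The next lemma connects such estimates with normals. Part (b) is a simple case of the weak invariance theorem [7, Chap. 4].

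**1.3. LEMMA.** (a) *Suppose 1.1(c) holds at time $t$. If $|x-\bar x(t)|<\varepsilon$, $|v-\dot{\bar x}(t)|<r(t)$ and $(u,q)\in N_{G(t)}(x,v)$, then $\langle u,z\rangle\le k(t)|q||z|$ for all $z\in C$.*

(b) *Let $\Gamma$ be closed, let $\zeta\in\Gamma$, and let $\Xi\subseteq\rho\mathbb B$ be nonempty, compact and convex. Suppose $\min_{\xi\in\Xi}\langle\nu,\xi\rangle\le0$ for every proximal normal $\nu$ to $\Gamma$ at a point of $\zeta+2\rho\mathbb B$. Then $\Gamma$ meets $\zeta+\Xi$.*

*Proof.* (a) For small $s>0$ there is $v_s\in F(t,x+sz)$ with $|v_s-v|\le k(t)s|z|$. If $(u,q)$ is a proximal normal, then $s\langle u,z\rangle+\langle q,v_s-v\rangle\le O(s^2)$, which gives the estimate. It extends to limiting normals by continuity.

(b) Let $\phi(s)$ be the squared distance between $\zeta+s\Xi$ and $\Gamma$. This function is continuous and $\phi(0)=0$. For $s\in[0,1)$, choose a closest pair $\zeta'\in\zeta+s\Xi$, $g\in\Gamma$. Then $|g-\zeta|\le2\rho$, and $\zeta'-g$ is a proximal normal at $g$. Choose $\xi\in\Xi$ with $\langle\zeta'-g,\xi\rangle\le0$. Since $\zeta'+h\xi\in\zeta+(s+h)\Xi$ for $h>0$, we get $\phi(s+h)\le\phi(s)+h^2\rho^2$. The upper right derivative of $\phi$ is thus nonpositive, so $\phi(1)=0$. □

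*The Constraint Qualification.* Suppose the sets $X(t)$ are closed. Fix an integrable function $\kappa\colon[a,b]\to(0,\infty)$, called the *gauge*, and a null set $T_0$ outside which $\dot{\bar x}(t)$ exists and lies in $F(t,\bar x(t))$. Let $N^\infty(t)$ consist of all limits $u=\lim u_i$ for which there are $t_i\to t$ and $x_i\to\bar x(t)$ of one of two kinds:

1. $u_i$ is a proximal normal to $X(t_i)$ at $x_i$;
2. $t_i\notin T_0$, and $(u_i,q_i)$ is a proximal normal to $G(t_i)$ at some $(x_i,v_i)$, where
$$\kappa(t_i)q_i\to0,\qquad (v_i-\dot{\bar x}(t_i))/\kappa(t_i)\to0.$$

Limits of the first kind generate the cone $\overline N_X(t,\bar x(t))$ of [15]. The gauge accommodates Lipschitz ranks that are unbounded in time; often $\kappa\equiv1$ will do. Our qualification is

$$(CQ)\qquad \operatorname{cl}\operatorname{co}N^\infty(t)\ \text{ is pointed for every }t\in[a,b].$$

**1.4. PROPOSITION.** *Assume (H2) and (CQ), with $X$ closed-valued. Suppose $W(t)\supseteq\dot{\bar x}(t)+\alpha_0\kappa(t)\mathbb B$ a.e. for some $\alpha_0>0$. Then*

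$$D(t):=\{d:\langle u,d\rangle<0\ \text{ for all nonzero }u\in N^\infty(t)\}$$

*defines a direction field along which $(P)$ is sub-Lipschitzian, and $D(t)^\circ=\operatorname{cl}\operatorname{co}N^\infty(t)$.*

*Proof.* A diagonal argument shows that the cone-valued multifunction $N^\infty$ has closed graph. Compactness of the unit sphere then shows that $D$ is open. The set $D(t)$ lies between $N^\infty(t)^\circ$ and its interior, which is nonempty by (CQ). This gives the formula for the polar.

Let $C$ be generated by $d_1,\dots,d_l\in D(t_0)$. We claim that some $\alpha\in(0,\alpha_0]$ has the following properties whenever $|t-t_0|<\alpha$ and $|x-\bar x(t)|<\alpha$. First, proximal normals $\nu$ to $X(t)$ at $x$ satisfy $\langle\nu,d_j\rangle\le0$. Second, if $t\notin T_0$ and $|v-\dot{\bar x}(t)|<\alpha\kappa(t)$, proximal normals $(u,q)$ to $G(t)$ at $(x,v)$ satisfy

$$\langle u,d_j\rangle\le\alpha^{-1}\kappa(t)|q|.$$

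Otherwise, take violations with $\alpha\to0$, normalized by $|\nu|=1$ or $|u|=1$. In the second case $\kappa(t)|q|\le\alpha|d_j|\to0$. Either way we obtain a unit vector of $N^\infty(t_0)$ whose inner product with some $d_j$ is nonnegative, a contradiction.

Every $z\in C$ is a nonnegative combination of linearly independent generators, so the coefficients can be bounded by a fixed multiple of $|z|$. The normals above therefore satisfy $\langle\nu,z\rangle\le0$ and $\langle u,z\rangle\le N\kappa(t)|z||q|$ for some constant $N>0$.

Put $\varepsilon=\alpha/(8+8N)$, $r=\alpha\kappa/4$, $\theta=2$ and $k=N\kappa$. Lemma 1.3(b), with $\Gamma=X(t)$ and $\Xi=\{z\}$, gives 1.1(a). With

$$\Gamma=\{(x,v/\kappa(t)):(x,v)\in G(t)\},\qquad \Xi=\{z\}\times N|z|\mathbb B,$$

it gives 1.1(c). Since $\varepsilon k\le r$, condition 1.1(b) follows. □

## 2. Localization of Discontinuous Multifunctions

In Sections 2 and 3 we assume (H1)–(H3) and that $(P)$ is sub-Lipschitzian along $D$. After translating states by $\bar x(t)$ and velocities by $\dot{\bar x}(t)$, and subtracting a constant from $\ell$, we may suppose that $\bar x\equiv0$ and $\ell(0,0)=0$.

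Given a cone-valued multifunction $C(\cdot)$, call a pair of integrable functions $c\colon[a,b]\to\mathbb R^n$ and $r>0$ a *window* if there are $\varepsilon>0$, $\theta>1$ and a positive $k\in L^1$ such that, for almost every $t$,

$$\begin{gathered}c(t)+\theta r(t)\mathbb B\subseteq W(t),\qquad F(t,z)\cap(c(t)+r(t)\mathbb B)\ne\emptyset,\\ F(t,y)\cap(c(t)+\theta r(t)\mathbb B)\subseteq F(t,y+z)+k(t)|z|\mathbb B\end{gathered}\tag{2.1}$$

for all $y\in\varepsilon\mathbb B$ and $z\in C(t)\cap\varepsilon\mathbb B$. Finitely many windows always admit common $\varepsilon$, $\theta$ and $k$.

**2.1. LEMMA.** *Let $I_1,\dots,I_m$ be intervals and $d_1,\dots,d_m$ vectors with $(\operatorname{cl}I_i)\times\{d_i\}\subseteq D$. There are a Lipschitz arc $e$, a finite partition of $[a,b]$ into nondegenerate closed intervals $J_\alpha$, cones $C_\alpha$, and $\varepsilon>0$ such that, for every $t\in J_\alpha$,*

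$$C_\alpha\in\mathcal C(t),\qquad e(t)+\mathbb B\subseteq C_\alpha,\qquad C_\alpha\cap\varepsilon\mathbb B\subseteq X(t),\tag{2.2}$$

*and $d_i\in C_\alpha$ if $t\in I_i$. Moreover, the multifunction $C(t):=C_\alpha$ for $t\in J_\alpha$ (with either choice at a partition point) has a window of the form $(0,r_0)$.*

*Proof.* Since $D$ is open with nonempty convex sections, a partition of unity gives a smooth selection $e(t)\in D(t)$. By compactness and scaling we may arrange that $e(t)+2\mathbb B\subseteq D(t)$ for all $t$.

Given $t_0$, choose a finite subset of $D(t_0)$ whose convex hull contains $e(t_0)+2\mathbb B$, and which includes each $d_i$ with $t_0\in\operatorname{cl}I_i$. Apply Definition 1.1 to the cone it generates. Shrink the resulting interval until, on it, the generators stay in $D(t)$ and $|e(t)-e(t_0)|\le1$. Shrink it further to miss each $\operatorname{cl}I_i$ that does not contain $t_0$.

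Take a partition subordinate to this open cover. Piece together the cones and the functions $r,k$, and use the smallest of the finitely many constants $\varepsilon$ and $\theta$. □

Fix such a multifunction $C(\cdot)$.

**2.2. LEMMA.** *There are windows $(c_i,r_i)$, $i\ge0$, beginning with $(0,r_0)$, such that for almost every $t$ each $C(t)$-regular velocity lies in some ball $c_i(t)+r_i(t)\mathbb B$.*

*Proof.* Enumerate the triples $(c,\rho,N)$ with $c\in\mathbb Q^n$, $\rho$ a positive rational, and $N$ a positive integer. For the $i$th triple, let $T_i$ be the set of times at which (2.1) holds with centre $c$, radius $\rho$, $\theta=2$, $\varepsilon=1/N$ and $k=N$. Its complement is a union of projections of measurable sets, so $T_i$ is measurable. Let $(c_i,r_i)$ equal $(c,\rho)$ on $T_i$ and $(0,r_0)$ elsewhere. This is a window.

Suppose $v$ is $C(t)$-regular with constant $N_0$. Choose rational $c,\rho$ with $|v-c|<\rho/2$ and $c+2\rho\mathbb B\subseteq W(t)\cap(v+N_0^{-1}\mathbb B)$. Choose an integer $N\ge\max\{N_0,2N_0/\rho\}$. Then $t\in T_i$ for this triple. □

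*The Penalty Integrand.* Fix $N$, and take common $\varepsilon,\theta,k$ for the windows with $i\le N$. Put $\gamma=(\theta-1)/(2\theta+2)$, so that $0<\gamma<1/2$, and let

$$V_N(t)=\bigcup_{i\le N}(c_i(t)+r_i(t)\mathbb B),\qquad U(t)=\bigcup_{i\le N}(c_i(t)+\theta r_i(t)\mathbb B)\subseteq W(t).$$

With $\chi_i(t,v)=(|v-c_i(t)|-r_i(t))^+$, define

$$L(t,y,v)=\min_{i\le N}\ \min\Big\{\gamma\big(|v-c_i(t)|+r_i(t)\big),\ \operatorname{dist}(v,F(t,y))+\tfrac12\chi_i(t,v)\Big\}.\tag{2.3}$$

This function is measurable, lower semicontinuous in $(y,v)$, and Lipschitz of rank $3/2$ in $v$. Directly from the definition,

$$\begin{gathered}\min\{\operatorname{dist}(v,F(t,y)),\ \gamma\min_{i\le N}r_i(t)\}\le L(t,y,v)\le|v|+r_0(t),\\ L(t,y,v)\le\operatorname{dist}(v,F(t,y))\quad\text{if }v\in V_N(t).\end{gathered}\tag{2.4}$$

**2.3. LEMMA.** *For almost every $t$, all $y\in\varepsilon\mathbb B$ and all $v\in\mathbb R^n$, the following hold.*

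(a) *$L(t,y+z,v)\le L(t,y,v)+k(t)|z|$ for every $z\in C(t)\cap\varepsilon\mathbb B$.*

(b) *If $y\in C(t)$ and $v\notin F(t,y)\cap U(t)$, there is $v'\in U(t)$ with $v'\neq v$ and*

$$L(t,y,v')\le L(t,y,v)-\gamma|v'-v|.$$

*Proof.* Suppress $t$, and let $i$ attain the outer minimum in (2.3).

Suppose first that $L(y,v)=\gamma(|v-c_i|+r_i)$. This expression does not involve $y$, so (a) holds. For (b), use (2.1) to choose $v'\in F(y)\cap(c_i+r_i\mathbb B)$. Then $v'\ne v$, $L(y,v')=0$, and $\gamma|v'-v|\le L(y,v)$.

In the remaining case,

$$L(y,v)=|v-v'|+\tfrac12\chi_i(v)<\gamma(|v-c_i|+r_i),$$

where $v'$ is a point of $F(y)$ nearest to $v$. Since $\chi_i$ has Lipschitz rank one, $2L(y,v)\ge\max\{\chi_i(v),\chi_i(v')\}$. If $|v'-c_i|>\theta r_i$, then $(\theta-1)r_i\le2L(y,v)$, whence

$$|v-c_i|+r_i\le\chi_i(v)+2r_i\le\Big(2+\frac4{\theta-1}\Big)L(y,v)=L(y,v)/\gamma.$$

This is a contradiction, so $v'\in c_i+\theta r_i\mathbb B$. Now (2.1) gives $\operatorname{dist}(v,F(y+z))\le|v-v'|+k|z|$, which proves (a). For (b), note that $v'\in F(y)\cap U$, so $v'\ne v$, and

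$$L(y,v')\le\tfrac12\chi_i(v')\le L(y,v)-\tfrac12|v-v'|.\qquad\square$$

## 3. Approximate Multipliers

**3.1. PROPOSITION.** *Let $C(\cdot)$ be as in Lemma 2.1, let $\delta>0$, and let $\eta$ be a positive measurable function. There are $\lambda\ge0$, an arc $p$ with $\lambda+\|p\|_\infty=1$, a measurable set $E$ whose complement has measure at most $\delta$, and a function $\beta\ge0$ with $\int_a^b\beta\,dt\le\delta$, such that the following hold.*

(a) *For $t\in E$ there are $(y,w)\in G(t)$, $(u,q)\in N_{G(t)}(y,w)$ and $\nu\in C(t)^\circ$ with*

$$|y|+|w|<\eta(t),\qquad|q-p(t)|\le\delta,\qquad|\dot p(t)-u-\nu|\le\delta.$$

(b) *For almost every $t\notin E$, one has $\langle\dot p(t),z\rangle\le\beta(t)|z|$ for all $z\in C(t)$.*

(c) *For $t$ outside a set of measure at most $\delta$, there is $p'\in p(t)+\delta\mathbb B$ such that $\langle p',v\rangle\le0$ for every $C(t)$-regular velocity $v$.*

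(d) *There are $\xi\in\delta\mathbb B$ and $\xi'\in S\cap\delta\mathbb B$ such that $(p(a),-p(b))\in\lambda\partial\ell(\xi)+N_S(\xi')+\delta\mathbb B$.*

*Proof. Step 1: choice of the windows.* Put

$$s_N(t,q)=\max\{\langle q,v\rangle:v\in F(t,0)\cap V_N(t)\},\qquad \Pi(t)=\{q:s_N(t,q)\le0\ \ \forall N\}.$$

By Lemma 2.2, every element of $\Pi(t)$ satisfies the inequalities required of $p'$ in (c). For almost every $t$, the compact sets $\{q\in\mathbb B:s_N(t,q)\le1/N\}$ decrease to $\Pi(t)\cap\mathbb B$. Hence the implication

$$|q|\le1,\ \ s_N(t,q)\le1/N\quad\Longrightarrow\quad\operatorname{dist}(q,\Pi(t))\le\delta\tag{3.1}$$

holds on sets of times that increase with $N$ to a set of full measure. These sets are measurable by the projection theorem. Fix $N$ so that (3.1) holds outside a set of measure at most $\delta/2$.

Form $L$ for this $N$. Reduce $\varepsilon$ so that $\varepsilon\le\varepsilon_0$, (2.2) holds, and $\ell$ is Lipschitz of some rank $k_\ell$ on $2\varepsilon\mathbb B$. Put $M_0(t)=\max_{i\le N}(|c_i(t)|+\theta r_i(t))$. These objects remain fixed while we vary a parameter

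$$0<\sigma<\min\{\varepsilon/4,\ \gamma/6\}.$$

*Step 2: a nearby minimizer.* Let $g=(\ell+\sigma^2)^++d_S$. Let $\mathcal A$ be the complete metric space of arcs $x$ with $\|x\|\le\varepsilon$ and $x(t)\in C_\alpha$ for all $\alpha$ and all $t\in J_\alpha$. The functional

$$\Phi(x)=g(\tau x)+\int_a^bL(t,x,\dot x)\,dt$$

is nonnegative and lower semicontinuous on $\mathcal A$ by Fatou's lemma, and $\Phi(0)=\sigma^2$. Ekeland's principle gives $x^*\in\mathcal A$ with $\|x^*\|\le\sigma$ and

$$\Phi(x^*)\le\Phi(x)+\sigma\|x-x^*\|\qquad\forall x\in\mathcal A.\tag{3.2}$$

At least one of the following statements is true:

(I) $\ell(\tau x^*)+\sigma^2>0$;

(II) $\tau x^*\notin S$;

(III) $\dot x^*(t)\notin F(t,x^*(t))\cap U(t)$ on a set of positive measure.

Indeed, $x^*$ satisfies the state constraint by (2.2). If (II) and (III) fail, then (H3) gives (I).

*Step 3: decoupling.* Put $M=1+M_0+|\dot x^*|$. Consider triples $(x,y,\xi)$ consisting of an arc, a measurable function and a point of $\mathbb R^{2n}$, subject to

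$$\|x\|\le\varepsilon/2,\qquad|\dot x(t)|\le M(t)\text{ a.e.},\qquad y(t)\in C(t)\cap\varepsilon\mathbb B\text{ a.e.},\qquad|\xi|\le\varepsilon.$$

They form a complete space under the metric $\|x-x'\|+\|y-y'\|_{L^1}+|\xi-\xi'|$. On this space define the nonnegative lower semicontinuous functionals

$$\Phi_j(x,y,\xi)=g(\xi)+\int_a^bL(t,y,\dot x)\,dt+\frac j2\Big(|\tau x-\xi|^2+\int_a^bM|x-y|^2dt\Big)+2\sigma\|x-x^*\|.$$

Apply Ekeland's principle from the point $(x^*,x^*,\tau x^*)$. We obtain a triple $(x_j,y_j,\xi_j)$ that minimizes $\Phi_j$ plus $\sigma$ times the distance to that triple, with

$$\Phi_j(x_j,y_j,\xi_j)\le\Phi(x^*).\tag{3.3}$$

We claim that $\|x_j-x^*\|\to0$. By (3.3), $\tau x_j-\xi_j\to0$ and $x_j-y_j\to0$ in $L^2$. The arcs $x_j$ are equicontinuous, so $\operatorname{dist}(x_j(t),C_\alpha)\to0$ uniformly on each $J_\alpha$.

Fix $s>0$ with $s(\|e\|+1)\le\varepsilon/2$, and put $z_j=x_j+se$. By (2.2), $z_j\in\mathcal A$ for large $j$. Where $|x_j-y_j|\le s$, (2.2) also gives $z_j-y_j\in C(t)\cap\varepsilon\mathbb B$. There Lemma 2.3(a) yields

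$$L(t,z_j,\dot z_j)\le L(t,y_j,\dot x_j)+s\big(k(t)(\|e\|+1)+\tfrac32|\dot e(t)|\big).$$

The remaining times form a set whose measure tends to zero, and on it $L(t,z_j,\dot z_j)\le M+s|\dot e|+r_0$. Since $g$ is Lipschitz on $2\varepsilon\mathbb B$, (3.2) gives

$$\Phi(x^*)\le\Phi(z_j)+\sigma\|z_j-x^*\|\le\Phi_j(x_j,y_j,\xi_j)-\sigma\|x_j-x^*\|+As+o(1),$$

with $A$ independent of $s$ and $j$. By (3.3), $\limsup_j\sigma\|x_j-x^*\|\le As$. Letting $s\downarrow0$ proves the claim.

In particular, $\|x_j\|\le2\sigma<\varepsilon/2$ and $|\xi_j|\le3\sigma<\varepsilon$ for large $j$. We consider only such $j$.

*Step 4: variations.* Put $(\pi_0,\pi_1)=j(\tau x_j-\xi_j)$, and define an arc $p_j$ by

$$\dot p_j=jM(x_j-y_j),\qquad p_j(b)=-\pi_1.$$

With $y$ and $\xi_j$ held fixed, replacing $x_j$ by $x_j+h$ changes the quadratic part of $\Phi_j$ by

$$\langle\pi_0-p_j(a),h(a)\rangle-\int_a^b\langle p_j,\dot h\rangle\,dt+j\int_a^bM\langle y_j-y,h\rangle\,dt+O(\|h\|^2),\tag{3.4}$$

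as integration by parts shows. Taking $y=y_j$ and $h$ constant gives $|p_j(a)-\pi_0|\le3\sigma$. Varying $\xi$ alone gives $(\pi_0,\pi_1)\in\partial g(\xi_j)+\sigma\mathbb B$. Thus

$$(p_j(a),-p_j(b))\in\partial g(\xi_j)+4\sigma\mathbb B.\tag{3.5}$$

Next, for almost every $t$, the pair $(y_j(t),\dot x_j(t))$ minimizes

$$\Lambda_t(y,v)=L(t,y,v)-\langle p_j(t),v\rangle+\tfrac j2M(t)|x_j(t)-y|^2+\sigma|y-y_j(t)|+3\sigma|v-\dot x_j(t)|\tag{3.6}$$

over $y\in C(t)\cap\varepsilon\mathbb B$ and $|v|\le M(t)$. Suppose not. Measurable selection then gives $\rho>0$ and a measurable pair that lowers $\Lambda_t$ by at least $\rho$ on a set of positive measure where $M\le1/\rho$. Substitute this pair for $(y_j,\dot x_j)$ on a subset of small measure $\mu$, keeping $x_j(a)$ and $\xi_j$. The arc changes by some $h$ with $\|h\|=O(\mu)$, and the last two terms of (3.4) are $O(\mu^2)$. The functional minimized in Step 3 therefore changes by at most $-\rho\mu+O(\mu^2)$, a contradiction.

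Compare the minimizer in (3.6) with $(x^*(t),\dot x_j(t))$. Since $0\le L\le2M$ at these points and $M\ge1$, we obtain

$$|x_j(t)-y_j(t)|^2\le|x_j(t)-x^*(t)|^2+(4+4\sigma\varepsilon)/j\quad\text{a.e.}$$

Hence $y_j\to x^*$ in $L^\infty$.

For large $j$, the alternative in Step 2 remains valid with $(\tau x^*,x^*,\dot x^*)$ replaced by $(\xi_j,y_j,\dot x_j)$. This is clear for (I) and (II). If (III) held for $x^*$ but failed for infinitely many $j$, an almost everywhere convergent subsequence would contradict the closedness of $G(t)$ and $U(t)$. Fix such a $j$, with $\|y_j\|_\infty\le2\sigma$, and drop the subscript.

*Step 5: a lower bound.* By (3.5),

$$(p(a),-p(b))\in\lambda\partial\ell(\xi)+\partial d_S(\xi)+4\sigma\mathbb B\tag{3.7}$$

for some $\lambda\in[0,1]$. In case (I) we may take $\lambda=1$. In case (II), (3.7) implies $1\le k_\ell\lambda+2\|p\|_\infty+4\sigma$. In case (III), insert the velocity $v'$ of Lemma 2.3(b) in (3.6), keeping $y(t)$. This gives $|p(t)|\ge\gamma-3\sigma$ on a set of positive measure. In every case

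$$\Delta:=\lambda+\|p\|_\infty\ \ge\ \Delta_0:=\min\{\gamma/2,\ 1/(2k_\ell+4)\},$$

and $\Delta_0$ does not depend on $\sigma$.

*Step 6: the conclusions.* Choose a measurable function $\zeta$ with values in $(0,1]$, independent of $\sigma$, such that

$$2\zeta\le\gamma\min_{i\le N}r_i,\qquad5\zeta\le\eta,\qquad\zeta\big(1+(5+3M_0)/\Delta_0\big)\le1/N.$$

Put $\omega=\sigma(1+k)+|\dot x|$. Let $E$ be the set where $\omega<\zeta$ and all the preceding almost everywhere statements hold. Since $\int\omega\,dt=O(\sigma)$, the measure of $[a,b]\setminus E$ tends to zero with $\sigma$. We show that $(\lambda/\Delta,p/\Delta)$ has properties (a)–(d) when $\sigma$ is small.

For (a), fix $t\in E$ and suppress it. Lemma 2.3(a) and $L(0,0)=0$ give

$$L(y,\dot x)\le k|y|+\tfrac32|\dot x|\le2\omega<\gamma\min_{i\le N}r_i.$$

Also $|\dot x|<r_0$. By (2.4), $L(y,\dot x)=|\dot x-w|$ for a point $w\in F(y)$ nearest to $\dot x$. Hence $|w|\le3\omega<r_0$ and $|y|+|w|\le5\omega<\eta$.

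For $(y',w')\in G$ near $(y,w)$, (2.4) gives $L(y',w'+\dot x-w)\le L(y,\dot x)$. It follows from (3.6) that $(y,w)$ is a local minimizer, on $G\cap(C\times\mathbb R^n)$, of

$$(y',w')\mapsto-\langle p,w'\rangle+\tfrac j2M|x-y'|^2+\sigma|y'-y|+3\sigma|w'-w|.$$

If $(u,0)\in N_G(y,w)$, then $u\in C^\circ$ by Lemma 1.3(a). Moreover $N_C(y)\subseteq C^\circ$, and $C^\circ$ is pointed by (2.2). The intersection rule therefore applies. It provides $(u,q)\in N_G(y,w)$ and $\nu\in C^\circ$ with

$$|\dot p-u-\nu|\le\sigma,\qquad|q-p|\le3\sigma.$$

Division by $\Delta\ge\Delta_0$ gives (a).

For (b), replace $y(t)$ by $y(t)+sz$ in (3.6), where $z\in C(t)$, and let $s\downarrow0$. Lemma 2.3(a) gives $\langle\dot p(t),z\rangle\le(k(t)+\sigma)|z|$ for almost every $t$. Take $\beta=(k+\sigma)/\Delta_0$ off $E$ and $\beta=0$ on $E$. Its integral tends to zero with $\sigma$.

For (c), let $t\in E$ and $v\in F(t,0)\cap V_N(t)$. Then $L(t,0,v)=0$, so $L(t,y(t),v)\le2\omega(t)$. From (3.6),

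$$\langle p(t),v\rangle\le|p(t)|\,\omega(t)+(5+3M_0(t))\,\omega(t).$$

Thus $s_N(t,p(t)/\Delta)\le1/N$, and (3.1) gives (c).

Finally, (d) follows from (3.7), since a point $\xi'\in S$ nearest to $\xi$ satisfies $|\xi'|\le2|\xi|\le6\sigma$. □

## 4. General Necessary Conditions

**4.1. THEOREM (DIRECTIONAL NECESSARY CONDITIONS).** *Assume (H1)–(H3), and suppose that $(P)$ is sub-Lipschitzian along a direction field $D$. Put $K(t)=D(t)^\circ$. Then there are $\lambda\in\{0,1\}$ and $p\in BV([a,b];\mathbb R^n)$, not both zero, with the following properties.*

(a) *The Euler-Lagrange inclusion holds for almost every $t$:*

$$\dot p(t)\in\operatorname{co}\{u:(u,p(t))\in N_{G(t)}(\bar x(t),\dot{\bar x}(t))\}+K(t).$$

(b) *For almost every $t$, the maximum condition*

$$\langle p(t),v\rangle\le\langle p(t),\dot{\bar x}(t)\rangle$$

*holds for every $D$-regular velocity $v$. It holds for every $v\in F(t,\bar x(t))$ if this set is convex.*

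(c) *The transversality inclusion holds:*

$$(p(a),-p(b))\in\lambda\partial\ell(\bar x(a),\bar x(b))+N_S(\bar x(a),\bar x(b)).$$

(d) *The singular part of $dp$ is $K(t)$-valued.*

*Proof.* As before, take $\bar x\equiv0$.

*The Approximating Sequence.* Apply Definition 1.1 to rays with rational generators, and use the Lindelöf property. We obtain relatively open intervals $I_i$ and vectors $d_i\in\mathbb Q^n$, $i\ge1$, with $(\operatorname{cl}I_i)\times\{d_i\}\subseteq D$, such that every $(t,d)\in D$ with $d$ rational lies in some $I_i\times\{d_i\}$. By Lemma 1.3(a), there are positive measurable functions $\rho_i$ and positive integrable functions $k_i$ such that, for almost every $t\in I_i$,

$$(u,q)\in N_{G(t)}(y,w),\ \ |y|+|w|<\rho_i(t)\quad\Longrightarrow\quad\langle u,d_i\rangle\le k_i(t)|q|.\tag{4.1}$$

Set $\rho_i=1$ outside $I_i$.

Let $C_m(\cdot)$ be given by Lemma 2.1 for the first $m$ pairs $(I_i,d_i)$. Apply Proposition 3.1 with $\delta=2^{-m}$ and $\eta=\min\{2^{-m},\rho_1,\dots,\rho_m\}$, and mark the resulting objects with the index $m$. Parts (a) and (b) of that proposition, together with (4.1), give

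$$\langle\dot p_m(t),d_i\rangle\le f_i(t):=2k_i(t)+|d_i|\Big(1+\sum_l\beta_l(t)\Big)\qquad\text{a.e. on }I_i,\quad m\ge i.\tag{4.2}$$

Each $f_i$ is integrable.

Since $\|p_m\|_\infty\le1$, estimate (4.2) bounds the variation of $\langle p_m,d_i\rangle$ on $I_i$ by $2\int_{I_i}f_i\,dt+2|d_i|$. Every $D(t)$ contains a basis of rational vectors, so compactness of $[a,b]$ shows that $(\dot p_m)$ is bounded in $L^1$.

By Helly's theorem we may pass to a subsequence along which $\lambda_m\to\lambda$ and $p_m$ converges pointwise. Let $p$ be the limit, made right continuous on $(a,b)$. Then $p_m(t)\to p(t)$ at $a$, at $b$, and at all but countably many other times. Moreover $\dot p_m\,dt\to dp$ weak\*.

Conclusion (c) follows from 3.1(d), because $\partial\ell$ is locally bounded and both $\partial\ell$ and $N_S$ have closed graph.

*Nontriviality.* Suppose $\lambda=0$ and $p\equiv0$. Along a subsequence there are $t_m\to t_0$ with $|p_m(t_m)|\to1$. Take any $i$ with $t_0\in I_i$. Choose a relative neighbourhood $[s,s']\subseteq I_i$ of $t_0$ such that $p_m(s)\to0$ and $p_m(s')\to0$. Integrating (4.2) over $[s,t_m]$ and over $[t_m,s']$ gives

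$$\limsup_m|\langle p_m(t_m),d_i\rangle|\le\int_s^{s'}f_i\,dt.$$

The right side can be made arbitrarily small, and these vectors $d_i$ span $\mathbb R^n$. Hence $p_m(t_m)\to0$, a contradiction. All the conclusions are positively homogeneous, so a final rescaling will give $\lambda\in\{0,1\}$.

*The Maximum Condition.* By the Borel–Cantelli lemma, for almost every $t$ both 3.1(a) and 3.1(c) apply for all large $m$. At almost every such time, $p(t)$ is a limit of vectors $p'_m$ satisfying $\langle p'_m,v\rangle\le0$ for all $C_m(t)$-regular $v$. Since $C_m(t)\in\mathcal C(t)$, this covers every $D$-regular velocity.

Suppose $F(t,0)$ is convex and contains $v$. The window $(0,r_0)$ for $C_m$ shows that $sv$ is $C_m(t)$-regular for small $s>0$. Again $\langle p'_m,v\rangle\le0$. This proves (b).

*The Singular Part.* On $I_i$, put $h_i=\limsup_m\langle\dot p_m,d_i\rangle$. Let $l\ge1$, and let $\phi\ge0$ be continuous on $[a,b]$ with support in $I_i$. By (4.2) and Fatou's lemma,

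$$\int\phi\,\langle d_i,dp\rangle\le\int\phi\max\{h_i,-l\}\,dt.$$

Thus the measure $\max\{h_i,-l\}\,dt-\langle d_i,dp\rangle$ is nonnegative on $I_i$. Its singular and absolutely continuous parts are then both nonnegative.

The statement about singular parts, taken for all $i$, proves (d), since rational vectors are dense in $D(t)$. The statement about absolutely continuous parts gives, as $l\to\infty$,

$$\langle\dot p(t),d_i\rangle\le\limsup_m\langle\dot p_m(t),d_i\rangle\qquad\text{a.e. on }I_i.\tag{4.3}$$

*The Euler-Lagrange Inclusion.* Fix $t$ outside all the exceptional null sets, and define the closed set

$$Q=\{u:(u,p(t))\in N_{G(t)}(0,0)\}.$$

For large $m$, take $y_m,w_m,u_m,q_m,\nu_m$ from 3.1(a). Then $(y_m,w_m,q_m)\to(0,0,p(t))$.

Each $d\in D(t)$ has a neighbourhood $d+\rho\mathbb B$ contained in the convex hull of finitely many rational vectors of $D(t)$. By (4.1), there is a constant $A_d$ such that

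$$\langle u,d\rangle+\rho|u|\le A_d\tag{4.4}$$

for every $u\in Q$, and for $u=u_m$ when $m$ is large.

Let $d\in D(t)$ be rational. Then $d\in C_m(t)$ for large $m$, so $\langle\nu_m,d\rangle\le0$. From (4.3) we get $\langle\dot p(t),d\rangle\le\limsup_m\langle u_m,d\rangle$. A subsequence realizing this upper limit is bounded by (4.4), and its cluster points belong to $Q$. Consequently $Q\ne\emptyset$ and

$$\langle\dot p(t),d\rangle\le\sup_{u\in Q}\langle u,d\rangle.\tag{4.5}$$

By (4.4), the support function of $Q$ is finite, hence continuous, on $D(t)$. So (4.5) holds on all of $D(t)$. It extends to $d\in\operatorname{cl}D(t)=K(t)^\circ$: apply it to $d+sd'$ with $d'\in D(t)$, use sublinearity, and let $s\downarrow0$. The separation theorem now gives

$$\dot p(t)\in\operatorname{cl}(\operatorname{co}Q+K(t)).$$

It remains to remove the closure. By Carathéodory's theorem, write $\dot p(t)$ as a limit of vectors $\sum_{j=0}^n\alpha_j^lu_j^l+\nu^l$, where the sums are convex combinations of points of $Q$ and $\nu^l\in K(t)$. Fix $d$ and $\rho$ as in (4.4). Since $\langle\nu,d\rangle+\rho|\nu|\le0$ on $K(t)$, the numbers $\sum_j\alpha_j^l|u_j^l|+|\nu^l|$ are bounded.

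Pass to a subsequence along which $\alpha_j^l$, $\alpha_j^lu_j^l$ and $\nu^l$ converge, and each $u_j^l$ either converges in $Q$ or tends to infinity in norm. In the latter case $\alpha_j^l\to0$, and (4.4) shows that $\lim_l\alpha_j^lu_j^l$ lies in $D(t)^\circ=K(t)$. The limiting weights of the convergent terms sum to one. Thus $\dot p(t)\in\operatorname{co}Q+K(t)$, which is (a). □

Combining the theorem with Proposition 1.4 gives a statement in which no continuity or convexity of $F$ is assumed.

**4.2. COROLLARY.** *Assume (H1) and (H2), let $X$ have closed values, and let $\bar x$ be a $W^{1,1}$ local minimizer in $(P)$. If (CQ) holds for some gauge, then all the conclusions of Theorem 4.1 hold with $K(t)=\operatorname{cl}\operatorname{co}N^\infty(t)$ and with $D$ as in Proposition 1.4.*

*The Hamiltonian Inclusion.* Let $H(t,x,p)=\sup\{\langle p,v\rangle:v\in F(t,x)\}$.

**4.3. COROLLARY.** *Let $t$ be a time at which 4.1(a) and 4.1(b) hold. Suppose that, near $\bar x(t)$, the multifunction $F(t,\cdot)$ has nonempty convex values and is continuous in the sense of set convergence. Suppose also that $\widetilde F:=F(t,\cdot)\cap(\dot{\bar x}(t)+R\mathbb B)$ is Lipschitz there for some $R>0$. Then*

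$$(-\dot p(t),\dot{\bar x}(t))\in\bar\partial H(t,\bar x(t),p(t))-K(t)\times\{0\}.$$

*Proof.* Let $\widetilde H$ be the Hamiltonian of $\widetilde F$. For a Lipschitz multifunction with compact convex values, Rockafellar's theorem [19] states that

$$\operatorname{co}\{u:(u,p)\in N_{\operatorname{gph}\widetilde F}(x,v)\}=\operatorname{co}\{u:(-u,v)\in\partial\widetilde H(x,p)\}.$$

The graphs of $\widetilde F$ and $F(t,\cdot)$ agree near $(\bar x(t),\dot{\bar x}(t))$, so 4.1(a) gives the assertion with $\widetilde H$ in place of $H$. Under the present assumptions and the maximum condition, [15, (3.4)] states that $\bar\partial\widetilde H(\bar x(t),p(t))\subseteq\bar\partial H(t,\bar x(t),p(t))$. □

## 5. Epilogue

*The Lipschitzian Case.* Assume the hypotheses of [15, Thm. 4.3]. By [15, Prop. 2.4], some truncation $F(t,x)\cap(\dot{\bar x}(t)+R(t)\mathbb B)$ with $R(t)>0$ is Lipschitz in $x$, with integrable rank $k$, on a tube about $\bar x$. Restrict it to a smaller closed tube, intersect $S$ with a small closed ball, and take $\kappa=1+k$. Normals to the truncated graph near $\bar x$ satisfy $|u|\le k(t)|q|$, so they contribute only zero to $N^\infty(t)$. Hence

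$$\operatorname{cl}\operatorname{co}N^\infty(t)=\overline N_X(t,\bar x(t)),$$

and our (CQ) is the qualification of [15]. Corollary 4.2 applies to the truncated problem. Truncation does not affect the Euler-Lagrange inclusion, and convexity extends the maximum condition to $F$. Corollary 4.3 supplies the Hamiltonian inclusion. All five conclusions of [15, Thm. 4.3] are recovered.

For Clarke's theorem [6, Thm. 3.1.1], take $X(t)=D(t)=\mathbb R^n$, and let $W(t)$ be the open ball of his radius about $\dot{\bar x}(t)$. His tempered growth and pseudo-Lipschitz conditions give 1.1(b) and 1.1(c), and every velocity in $F(t,\bar x(t))\cap W(t)$ is regular. Since $K(t)=\{0\}$, the adjoint function is an arc. We obtain his conclusions with the maximum condition on the open ball, which is their correct form [3].

*The Non-Lipschitzian Case.* The following examples are outside the scope of [3, 6, 12, 13, 15, 22].

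**5.1. EXAMPLE.** *Assume (H1), and let $Z$ be a closed set whose Clarke normal cones are all pointed. Let $F_0\subseteq F_1$ be measurable multifunctions with nonempty closed values, Lipschitz in $x$ with integrable rank. Put $F=F_1$ for $x\in Z$ and $F=F_0$ for $x\notin Z$, and let $X(t)\equiv\mathbb R^n$. Then every $W^{1,1}$ local minimizer satisfies the conclusions of Theorem 4.1, with the maximum condition on all of $F(t,\bar x(t))$. Here $K(t)$ is the Clarke normal cone to $Z$ at $\bar x(t)$, taken to be $\{0\}$ off $Z$.*

*Proof.* The graph of $F(t,\cdot)$ is closed. Put $D(t)=\operatorname{int}K(t)^\circ$. This is a direction field because $N_Z$ has closed graph. Let $C\in\mathcal C(t_0)$. As in Proposition 1.4, $x\in Z$ implies $x+z\in Z$ for $x$ near $\bar x(t_0)$ and small $z\in C$. Since $F_0\subseteq F_1$, it follows that

$$F(t,x)\subseteq F(t,x+z)+k(t)|z|\mathbb B$$

for all $x$ near $\bar x(t_0)$ and all such $z$. Definition 1.1 holds with $r=1+k$, and every velocity is $D$-regular. □

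Nothing is assumed here about how the arc meets the interface. It may cross infinitely often or slide along it. The example includes, in epigraphical form and on a fixed interval, a running cost equal to the characteristic function of the complement of $Z$. Aseev [1, 2] treats such costs with free terminal time and obtains further conclusions, which we do not recover.

**5.2. EXAMPLE.** *There are problems in $\mathbb R^2$, without state or endpoint constraints, in which $F$ is convex-valued and Hölder continuous of exponent $1/2$, and in which a local minimizer has either of the following properties.*

(i) *Theorem 4.1 applies, and its only adjoint function is continuous, nonconstant and singular.*

(ii) *For the gauge $\kappa\equiv1$ one has $N^\infty(t)=\mathbb R\times\{0\}$, and the conclusions of Corollary 4.2 fail.*

*Proof.* Let $\psi\colon[0,1]\to\mathbb R$ satisfy $\psi(0)=0$ and $|\psi(t)-\psi(s)|\le|t-s|^{1/2}$. We first show that

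$$\Big|\int_0^1f\,d\psi\Big|\le20\int_0^1\sqrt f\,dt\tag{5.1}$$

for every $f\colon[0,1]\to[0,1]$ of Lipschitz rank one. The integral on the left is defined by integration by parts.

For $h=2^{-1},2^{-2},\dots$ put $f_h=\min\{(f-h)^+,h\}$. Then $f=\sum_hf_h$ in $W^{1,1}$. Divide $[0,1]$ into intervals of length $h/2$. On each of them, integration by parts gives $|\int f_h\,d\psi|\le2h^{3/2}$, and the integral vanishes unless $f>h/2$ throughout the interval. Therefore

$$\Big|\int_0^1f_h\,d\psi\Big|\le4h^{1/2}\operatorname{meas}\{f>h/2\}.$$

Since $\sum_{h<2f}h^{1/2}\le5\sqrt f$, summation proves (5.1).

Now, for a function $\phi\ge0$ with $\phi(0)=0$, define

$$F(t,x)=\{v:|v_1|\le1,\ v_2\ge\phi(x_1)-\psi(t)v_1\},$$

and minimize $x_2(1)-x_2(0)+\psi(1)x_1(1)$. The arc $\bar x\equiv0$ has cost zero, and the cost of any trajectory is at least

$$\int_0^1\phi(x_1)\,dt+\int_0^1x_1\,d\psi.\tag{5.2}$$

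Suppose $(\lambda,p)$ satisfies 4.1(a)–(d) at $\bar x$ with $K(t)\subseteq\mathbb R\times\{0\}$. Since $F$ does not depend on $x_2$, the component $p_2$ is constant, and transversality gives $p_2=-\lambda$. The maximum condition then gives $p_1=-\lambda\psi$ almost everywhere. Right continuity and transversality extend this to all $t$. Nontriviality therefore forces

$$\lambda=1,\qquad p=(-\psi,-1).\tag{5.3}$$

For (i), let $\psi$ be a suitably small positive multiple of the Cantor function, and let $\phi(s)=20\sqrt{\max\{-s,0\}}$. Since $d\psi\ge0$, inequality (5.1) applied to the negative part of $x_1$ shows that (5.2) is nonnegative when $\|x_1\|_\infty\le1$. So $\bar x$ is a local minimizer. We have $F(t,x)\subseteq F(t,x+z)$ when $z_1\ge0$, so Theorem 4.1 applies with $D(t)=\{d:d_1>0\}$. Its multiplier is (5.3).

For (ii), let $\psi$ have unbounded variation, and let $\phi(s)=20\sqrt{|s|}$. Applying (5.1) to the positive and negative parts of $x_1$ shows again that $\bar x$ is a local minimizer. Since $\phi'(s)\to\pm\infty$ as $s\to0\pm$, we have $N^\infty(t)=\mathbb R\times\{0\}$. The function in (5.3) is not of bounded variation, so no multiplier exists. □

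Part (i) shows that singular adjoint measures can be produced by continuous dynamics alone. Part (ii) shows that a single line in the horizon cone can destroy the necessary conditions.

*Mixed Constraints.* Suppose $X(t)\equiv\mathbb R^n$ and $F(t,x)=\{v:h(x,v)\le0\}$, where $h$ is continuously differentiable with nonzero gradient on $\{h=0\}$. Let $\bar x$ be Lipschitz and take $\kappa\equiv1$. Every nonzero element of $N^\infty(t)$ is then a positive multiple of $h_x(\bar x(t),v)$, where $v$ is a cluster value of $\dot{\bar x}$ at $t$ at which $h=0$ and $h_v=0$. These are the jump directions attached to *phase points* in [9], so $N^\infty$ extends that notion to arbitrary closed graphs. The result of [9] needs no pointedness and applies to weak minima, but its nontriviality condition counts the multipliers of the constraint. Ours concerns $(\lambda,p)$ itself.

*Limitations.* As with ordinary state constraints, the conditions can degenerate when an endpoint is fixed at a time where $K(t)\ne\{0\}$. We have not addressed that issue. Nor do we claim a Hamiltonian inclusion beyond Corollary 4.3. For nonconvex velocity sets it can fail at $W^{1,1}$ local minimizers even with Lipschitz data, as Vinter [21] has shown.
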